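# SDP BLOCKS OF OPTIMAL ORDER FOR CONVEXLY CONSTRAINED QUADRATIC PROGRAMS, AND A HIGH-ACCURACY GLOBAL METHOD FOR FEW CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function with $r$ negative eigenvalues subject to $m$ convex quadratic constraints. Zhou and Deng gave a relaxation with one semidefinite block of order $r+1$. They showed that it matches the classical semidefinite programming (SDP) bound under a simultaneous diagonalization hypothesis, and that branching on it finds an $\epsilon$-optimal point in $O(\epsilon^{-r/2})$ iterations. We improve both results. First, a relaxation with blocks of order at most $r+2$ matches the classical bound on every instance. This order is optimal among formulations that do not depend on the linear data. Second, suppose that the data are rational, the feasible region is bounded, and a strictly feasible point and a bound $\kappa$ on the terms of the problem are given. Then a feasible $\epsilon$-optimal point can be found in $\ell^{O(1)}\big((r+m)\log(2\kappa/\epsilon)\big)^{O(m)}$ bit operations, where $\ell$ is the input length. For fixed $m$, this is polynomial in $r$ and $\log(1/\epsilon)$, and the exponent of $\ell$ does not depend on $m$. Under the Exponential Time Hypothesis, the exponent $O(m)$ cannot be lowered to $o(m)$.

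## 1. Introduction.

The subject of this paper is the problem

$$
\begin{aligned}
\min\quad & f(x)=x^TPx+p^Tx,\\
\text{s.t.}\quad & g_i(x)=x^TQ_ix+q_i^Tx-c_i\le 0,\quad i=1,\dots,m,
\end{aligned}
\tag{QCQP}
$$

where $x\in\mathbb R^n$, every $Q_i$ is positive semidefinite, and the symmetric matrix $P$ has $r\ge1$ negative eigenvalues. Trust-region problems with linear inequalities and generalized Celis–Dennis–Tapia problems have this form. The problem is NP-hard already for $r=1$ [18].

The classical SDP relaxation has a semidefinite constraint of order $n+1$. When all the Hessians are simultaneously diagonalizable, it is equivalent to a second-order cone program [5, 23]. For general data, Burer et al. [9] used smaller blocks at the price of a weaker bound. Zhou and Deng [24] obtained a relaxation, called (LowSDP), with one block of order $r+1$. Their Theorem 2.4 shows that it attains the classical bound if one congruence diagonalizes $P$ and $Q_1$ and makes the other $Q_i$ block diagonal.

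There are two lines of work on global solution. The first partitions the $r$ concave directions. It includes the approximation scheme of Vavasis [22] and the branch-and-bound methods of [10, 15, 16, 24]. Their worst-case bounds are exponential in $r$ and contain a power of $1/\epsilon$; Theorem 3.3 of [24] gives $O(\epsilon^{-r/2})$ iterations. Del Pia's recent mixed-integer extension [11] is also polynomial in $1/\epsilon$ for fixed $r$. The second line fixes $m$ and uses real algebraic geometry [3, 7, 12]. These methods reach high accuracy in polynomial time, but the exponent of $n$ grows with $m$. For example, the sampling algorithm of Grigoriev and Pasechnik [12] takes $n^{O(m)}$ arithmetic operations.

We strengthen both theorems of [24].

- Theorem 2.1 attains the classical bound on every instance, using blocks of order at most $r+2$. Theorem 2.2 shows that no number of blocks of order $r+1$ suffices in general, if the formulation is independent of the linear data.
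- Theorem 3.5 treats rational instances with a bounded feasible region, a given strictly feasible point and a given magnitude bound $\kappa$. Its running time is $\ell^{O(1)}((r+m)L)^{O(m)}$, where $L=O(\log(2\kappa/\epsilon))$. For fixed $m$, this removes both the exponential dependence on $r$ and the power of $1/\epsilon$ of the first line of work. Compared with the second line, $(r+m)L$ replaces $n$ as the base of the exponent $O(m)$.
- Theorem 4.2 shows that this exponent has the optimal order under the Exponential Time Hypothesis (ETH).

The algorithm does not improve on the bound $O(\epsilon^{-r/2})$ when there are many constraints. Our results are theoretical, and we report no computations.

Several ingredients have precedents. The proof of Theorem 2.1 is a matrix completion argument. It is close to Sagnol's work on packing SDPs [21], which have solutions of rank at most that of the objective and become second-order cone programs when that rank is one. It is also close to Kočvara's decomposition of arrow matrices [14]. Theorem 2.2 is a reduction to a theorem of Averkov [1]. In Section 3, logarithmic parameter grids and polynomial approximation of parametric linear systems are ideas from reduced basis theory [2, 17]. Describing critical points by their multipliers, after a perturbation that limits the corank, goes back to [3, 12].

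Section 2 treats the relaxation, Section 3 the global algorithm, and Section 4 the lower bound on running time. Section 5 concludes.

We write $A\bullet B=\operatorname{trace}(A^TB)$, and $A^\dagger$ is the Moore–Penrose inverse. The unit vectors are $e_j$, and $\mathbf 1$ is the all-one vector. LMI stands for linear matrix inequality. The feasible region of (QCQP) is $\mathcal F$, and its optimal value is $f^*$. Constants in exponents of the form $O(\cdot)$ are absolute.

## 2. A relaxation with blocks of order $r+2$ and comparisons.

The classical relaxation is

$$
\min\{P\bullet X+p^Tx:\ Q_i\bullet X+q_i^Tx\le c_i\ (i=1,\dots,m),\ X\succeq xx^T\}.
\tag{SDP}
$$

Diagonalizing $P$ by any congruence gives

$$
P=Q_0-C^T\Lambda C,
\tag{1}
$$

where $Q_0\succeq0$, $C\in\mathbb R^{r\times n}$, and $\Lambda$ is a positive diagonal matrix. Factor each matrix separately as $Q_i=\sum_k a_{ik}a_{ik}^T$ for $i=0,\dots,m$, using $\operatorname{rank}Q_i$ terms.

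Our relaxation has variables $x$, $w\in\mathbb R^r$, $Z\in\mathbb R^{n\times r}$, a symmetric $r\times r$ matrix $W$, and scalars $t_{ik}$:

$$
\begin{aligned}
\min\quad&\sum_k t_{0k}-\Lambda\bullet W+p^Tx,\\
\text{s.t.}\quad&\sum_k t_{ik}+q_i^Tx\le c_i,\quad i=1,\dots,m,\\
&w=Cx,\quad W=CZ,\quad W\succeq ww^T,\\
&\begin{bmatrix}1&w^T&a_{ik}^Tx\\ w&W&Z^Ta_{ik}\\ a_{ik}^Tx&a_{ik}^TZ&t_{ik}\end{bmatrix}\succeq0\quad\text{for all } i,k.
\end{aligned}
\tag{BlockSDP}
$$

It has $O(n(r+m))$ variables and at most $(m+1)n$ blocks of order $r+2$.

### 2.1. Comparison with the classical relaxation.

**Theorem 2.1.** *(BlockSDP) and (SDP) have the same optimal value for every instance of (QCQP). This remains true if the same constraints on $(x,W)$ are added to both, with $W$ read as $CXC^T$ in (SDP).*

*Proof.* Let $(x,X)$ be feasible for (SDP). Put
$$w=Cx,\quad Z=XC^T,\quad W=CXC^T,\quad t_{ik}=a_{ik}^TXa_{ik}.$$
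The block with index $(i,k)$ equals

$$
T\begin{bmatrix}1&x^T\\x&X\end{bmatrix}T^T,\qquad T=\begin{bmatrix}1&0\\0&C\\0&a_{ik}^T\end{bmatrix},
$$

so it is positive semidefinite. Also $W\succeq ww^T$ and $\sum_kt_{ik}=Q_i\bullet X$. By (1), we have a feasible point of (BlockSDP) with the same objective value.

Conversely, take a feasible point of (BlockSDP). Put $\Omega=W-ww^T\succeq0$ and $Y=Z-xw^T$, so that $CY=\Omega$. The Schur complement of the leading entry in block $(i,k)$ is

$$
\begin{bmatrix}\Omega&Y^Ta_{ik}\\a_{ik}^TY&t_{ik}-(a_{ik}^Tx)^2\end{bmatrix}\succeq0 .
$$

Hence $a_{ik}^TY\Omega^\dagger Y^Ta_{ik}\le t_{ik}-(a_{ik}^Tx)^2$. Define
$$X=xx^T+Y\Omega^\dagger Y^T\succeq xx^T.$$
Summing over $k$ gives $Q_i\bullet X\le\sum_kt_{ik}$ for $i=0,\dots,m$. Moreover,
$$CXC^T=ww^T+\Omega\Omega^\dagger\Omega=W.$$
Thus $(x,X)$ is feasible for (SDP), and its objective value is no larger. Both constructions preserve $(x,W)$. $\square$

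**Remark 1.** The added constraints may be the branching inequalities $W_{jj}\le(l_j+u_j)w_j-l_ju_j$. In particular, if (1) is the spectral decomposition, the full SDP bound at every node of the method in [15] can be computed with blocks of order $r+2$.

### 2.2. Connections to relaxations with smaller blocks.

The relaxation (LowSDP) writes each $x^TQ_ix$ as $w^TD_iw$ plus a convex quadratic function. It then replaces $ww^T$ by a matrix $W\succeq ww^T$. The loss can be infinite.

**Example 1.** Minimize $-x_1^2$ subject to $(x_1+x_2)^2\le1$ and $(x_1-x_2)^2\le1$. The optimal value is $-1$. In (SDP), the two constraints add up to $X_{11}+X_{22}\le1$, so (SDP) and (BlockSDP) also have value $-1$.

In (LowSDP), $w$ is a multiple of $x_1$. Each form $(x_1\pm x_2)^2$ vanishes at a point with $x_1\ne0$, which forces $D_i=0$. Without branching inequalities, (LowSDP) is therefore unbounded below.

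We now show that some loss is unavoidable with blocks of order $r+1$. Fix $P,Q_1,\dots,Q_m$. A *formulation of order $k$* is a set $\mathcal K\subseteq\mathbb R^n\times\mathbb R^{m+1}$ with two properties:

- it is a projection of the solution set of finitely many LMIs of order at most $k$;
- it contains $(x,x^TPx,x^TQ_1x,\dots,x^TQ_mx)$ for every $x$.

Its *bound* for the linear data $(p,q_i,c_i)$ is

$$
\inf\{y_0+p^Tx:\ (x,y)\in\mathcal K,\ y_i+q_i^Tx\le c_i\ (i=1,\dots,m)\}.
$$

Convex quadratic inequalities can be expressed by LMIs of order two. So (LowSDP) comes from a formulation of order $r+1$, and (BlockSDP) from one of order $r+2$.

We use Averkov's theorem [1, Corollary 6]: the cone of positive semidefinite matrices of order $k$ is not a linear image of a set described by finitely many LMIs of order less than $k$.

**Theorem 2.2.** *For every $r\ge1$ there are matrices $P,Q_1,\dots,Q_m$ of order $n=r+1$ with the following properties. The matrix $P$ has $r$ negative eigenvalues, $Q_i\succeq0$, and $\sum_iQ_i\succ0$. For every formulation of order $r+1$, there are $p$ and $c>0$ such that, with all $q_i=0$, its bound is strictly below the value of (SDP).*

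*Proof.* Let $P=-\sum_{j\le r}e_je_j^T$. Let the $Q_i$ be the matrices $aa^T$, where $a$ ranges over

$$
e_j\ \ (j\le r),\qquad e_j\pm e_l\ \ (j<l\le r),\qquad e_n\pm re_j\ \ (j\le r).
$$

Let $\mathcal C$ be the convex cone generated by $P$ and the $Q_i$. It contains $\pm e_je_j^T$ for $j\le r$, and hence every symmetric matrix supported on the leading $r\times r$ block.

Suppose that $M$ is symmetric and $|M_{jn}|\le M_{nn}$ for all $j\le r$. Then

$$
\sum_{j\le r}\sum_{\pm}\frac{M_{nn}\pm M_{jn}}{2r}(e_n\pm re_j)(e_n\pm re_j)^T
$$

belongs to $\mathcal C$ and has the same last row as $M$. Therefore $M\in\mathcal C$.

Assume that a formulation $\mathcal K$ of order $r+1$ has a bound at least that of (SDP) for all $p$ and all $c>0$, with $q_i=0$. Adding the constraints $y_i\ge x^TQ_ix$ for $i\ge1$ preserves this assumption and the order. So we may suppose that $y_1,\dots,y_m\ge0$ on $\mathcal K$. Define

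$$
\mathcal V=\{(\gamma,u,\beta):\ \gamma\ge0,\ \gamma^Ty+2u^Tx+\beta\ge0\text{ for all }(x,y)\in\mathcal K\}.
$$

We claim that a triple with $\gamma\ge0$ lies in $\mathcal V$ if and only if

$$
\begin{bmatrix}\beta&u^T\\u&\gamma_0P+\sum_{i\ge1}\gamma_iQ_i\end{bmatrix}\succeq0.
\tag{2}
$$

Necessity follows from the second property of a formulation. For sufficiency, suppose that (2) holds but the inequality defining $\mathcal V$ fails at some $(\bar x,\bar y)\in\mathcal K$. Since $P+\sum_{j\le r}e_je_j^T=0$, we can increase $\gamma$ slightly so that $\gamma_0>0$, keeping both the matrix in (2) and the failure. Rescale so that $\gamma_0=1$.

Take $p=2u$ and $c_i=\bar y_i+\eta$ with $\eta>0$. By (2) and weak duality, the value of (SDP) is at least $-\beta-\sum_{i\ge1}\gamma_ic_i$. The bound of $\mathcal K$ is at most
$$\bar y_0+2u^T\bar x<-\beta-\sum_{i\ge1}\gamma_i\bar y_i.$$
For small $\eta$ this is a contradiction, which proves the claim.

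Next, $\mathcal V$ is a projection of a set described by LMIs of order at most $r+1$. To see this, let $\mathcal A_j(z)\succeq0$ be the LMIs that define $\mathcal K$. Restrict $z$ to the affine hull of their solution set, and restrict each $\mathcal A_j$ to its range at a relative interior point. The system is now strictly feasible. By conic duality, the affine functions that are nonnegative on its solution set are exactly the functions $s_0+\sum_jS_j\bullet\mathcal A_j(z)$ with $s_0\ge0$ and $S_j\succeq0$. Comparing coefficients gives the required description of $\mathcal V$.

The set $\mathcal D$ of matrices (2) arising from $\mathcal V$ therefore has such a description too. By the claim, $\mathcal D$ consists of the positive semidefinite matrices of order $n+1$ whose trailing $n\times n$ block lies in $\mathcal C$.

Any positive semidefinite matrix of order $n+1$ enters $\mathcal D$ after the symmetric permutation that moves the largest diagonal entry of its trailing block to the last position. Hence the positive semidefinite cone of order $n+1=r+2$ is the sum of $n$ permuted copies of $\mathcal D$. This contradicts Averkov's theorem. $\square$

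## 3. A global algorithm for problems with few constraints.

In this section the data are rational, $\mathcal F$ is bounded, and a rational strictly feasible point is given. After translation and scaling, we may assume that this point is the origin and that all $c_i=1$. A rational decomposition (1) is computed in polynomial time by symmetric elimination. Put

$$
h_i(x)=x^TQ_ix\quad(i=0,\dots,m),\qquad \psi(x)=x^TC^T\Lambda Cx .
$$

We are also given rationals $\epsilon\in(0,1]$ and $\kappa\ge1$ such that

$$
\sum_{i=0}^mh_i(x)+\psi(x)+|p^Tx|\le\kappa\qquad\text{for all }x\in\mathcal F.
\tag{3}
$$

Any ball containing $\mathcal F$ supplies such a $\kappa$. Let $\ell$ be the bit length of all these data, and set

$$
L=\lceil\log_2(64\kappa^2/\epsilon)\rceil,\qquad\delta=2^{-L}.
$$

Note that $L=O(\ell)$.

The algorithm rests on two reductions. The first describes a nearly optimal point by $O(r+m)$ parameters. The second lowers this number to $O(m)$.

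Let the rows of $B\in\mathbb Q^{s\times n}$ be a basis of the space spanned by $p^T$, the $q_i^T$ and the rows of $C$. Then $1\le s\le r+m+1$. Let the columns of $V$ be a rational basis of $\ker B$. For $\gamma\in\mathbb R^{m+1}$, write

$$
Q(\gamma)=\sum_{i=0}^m\gamma_iQ_i,\qquad A(\gamma)=V^TQ(\gamma)V .
$$

If $\gamma>0$, then $A(\gamma)\succ0$, since otherwise $\mathcal F$ would contain a line.

Let $\Gamma=\{2,1,\tfrac12,\dots,2\delta\}^{m+1}$, a grid of $(L+1)^{m+1}$ points. For $\hat\gamma\in\Gamma$, put $G=VA(\hat\gamma)^{-1}V^T$, with $G=0$ if $s=n$, and define

$$
\Phi_{\hat\gamma}(\gamma)=\big(I-GQ(\gamma)\big)^{2L}\big(I-GQ(\hat\gamma)\big)B^\dagger .
\tag{4}
$$

This $n\times s$ matrix is a polynomial in $\gamma$ of degree at most $2L$. Since $BG=0$, we have $B\Phi_{\hat\gamma}(\gamma)=I$.

**Lemma 3.1.** *There are $\hat\gamma\in\Gamma$, $\gamma\in\mathbb R^{m+1}$ and $b\in\mathbb R^s$ such that $x=\Phi_{\hat\gamma}(\gamma)b$ is feasible and $f(x)\le f^*+\epsilon/8$.*

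*Proof.* Let $x^*$ be optimal, and let $\mathcal A=\{x:Bx=Bx^*\}$. The functions $\psi(x)$, $p^Tx$ and $q_i^Tx$ are constant on $\mathcal A$. The convex function

$$
\max_{0\le i\le m}\{h_i(x)-h_i(x^*)\}+\delta\sum_{i=0}^mh_i(x)
$$

is coercive on $\mathcal A$, so it has a minimizer $\tilde x$ there. Comparison with $x^*$ gives

$$
h_i(\tilde x)\le h_i(x^*)+\delta\kappa\le2\kappa,\qquad i=0,\dots,m.
\tag{5}
$$

The optimality condition at $\tilde x$ is $V^TQ(\gamma)\tilde x=0$, where $\gamma=\xi+\delta\mathbf 1$ for some $\xi$ in the unit simplex. As $\gamma\in[\delta,2]^{m+1}$, there is $\hat\gamma\in\Gamma$ with $\hat\gamma/2\le\gamma\le\hat\gamma$.

Write $\|x\|_\gamma^2=x^TQ(\gamma)x$. The point $x^0=(I-GQ(\hat\gamma))B^\dagger Bx^*$ lies in $\mathcal A$ and satisfies $V^TQ(\hat\gamma)x^0=0$. It therefore minimizes $\|\cdot\|_{\hat\gamma}$ on $\mathcal A$. Since $x^0-\tilde x\in\ker B$, we obtain

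$$
\|x^0-\tilde x\|_\gamma^2=\|x^0\|_\gamma^2-\|\tilde x\|_\gamma^2\le\|x^0\|_{\hat\gamma}^2\le\|x^*\|_{\hat\gamma}^2\le2\kappa .
$$

The matrix $T=I-GQ(\gamma)$ fixes $\tilde x$, and
$$TVv=V\big(I-A(\hat\gamma)^{-1}A(\gamma)\big)v.$$
The matrix in parentheses is self-adjoint for the inner product defined by $A(\gamma)$. Its eigenvalues lie in $[0,\frac12]$, because $\frac12A(\hat\gamma)\preceq A(\gamma)\preceq A(\hat\gamma)$. Hence the point $\hat x=T^{2L}x^0=\Phi_{\hat\gamma}(\gamma)Bx^*$ of $\mathcal A$ satisfies $\|\hat x-\tilde x\|_\gamma^2\le2\kappa\delta^4$.

Since $\gamma_i\ge\delta$, it follows that $h_i(\hat x-\tilde x)\le2\kappa\delta^3$. Now (5), the Cauchy–Schwarz inequality and $\delta\le1/64$ give

$$
h_i(\hat x)\le h_i(\tilde x)+4\kappa\delta^{3/2}+2\kappa\delta^3\le h_i(x^*)+\rho,\qquad\text{where }\rho=2\delta\kappa<1 .
$$

Thus $g_i(\hat x)\le\rho$ for all $i$, and $f(\hat x)\le f^*+\rho$.

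Finally, take $x=(1-\rho)\hat x$. Convexity and $g_i(0)=-1$ give $g_i(x)\le(1-\rho)\rho-\rho<0$. By (3),

$$
\begin{aligned}
f(x)&=(1-\rho)f(\hat x)-\rho(1-\rho)\hat x^TP\hat x\\
&\le(1-\rho)(f^*+\rho)+\rho\psi(x^*)\\
&\le f^*+3\rho\kappa\le f^*+\epsilon/8 .\qquad\square
\end{aligned}
$$

We next eliminate $b$ through the stationarity equations. Their matrix may be singular, and the following lemma limits its corank. Let $\nu(\sigma)=(1,\sigma,\dots,\sigma^{s-1})^T$. We use standard facts on the dimension of semialgebraic sets [8].

**Lemma 3.2.** *Let $H(\mu)\in\mathbb R^{s\times s}$ and $d(\mu)\in\mathbb R^s$ be affine in $\mu\in\mathbb R^m$. Let $\mathcal E$ be the set of $(\tau,\sigma)\in\mathbb R^{m+1}\times\mathbb R^{m+1}$ for which some $\mu$ satisfies*

$$
\dim\ker H(\mu)\ge m+1,\qquad d(\mu)+\sum_{j=1}^{m+1}\tau_j\nu(\sigma_j)\in\operatorname{range}H(\mu).
\tag{6}
$$

*Then $\mathcal E$ has empty interior.*

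*Proof.* Put $k=m+1$, and fix $\mu$ with $\dim\ker H(\mu)\ge k$. Choose a $k\times s$ matrix $U$ of rank $k$ with $UH(\mu)=0$. Then (6) implies

$$
\sum_{j=1}^k\tau_jU\nu(\sigma_j)=-Ud(\mu).
\tag{7}
$$

A proper subspace of $\mathbb R^k$ contains $U\nu(t)$ for only finitely many real $t$, because a nonzero polynomial has finitely many roots.

Consider the set of $\sigma$ for which the vectors $U\nu(\sigma_j)$ have rank $\varrho$. It has dimension at most $\varrho$. This is clear for $\varrho=k$. For $\varrho<k$, once the coordinates belonging to a basis are fixed, each remaining coordinate has finitely many possible values. For each such $\sigma$, the solutions $\tau$ of (7) form a set of dimension at most $k-\varrho$.

So for every $\mu$, the pairs $(\tau,\sigma)$ satisfying (6) form a set of dimension at most $k$. The semialgebraic set of triples $(\mu,\tau,\sigma)$ satisfying (6) then has dimension at most $m+k<2k$. The same bound holds for its projection $\mathcal E$. $\square$

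For $\hat\gamma\in\Gamma$, abbreviate $\Phi=\Phi_{\hat\gamma}(\gamma)$ and put

$$
H=2\Phi^T\Big(P+\sum_{i=1}^m\mu_iQ_i\Big)\Phi,\qquad d=\Phi^T\Big(p+\sum_{i=1}^m\mu_iq_i\Big).
$$

Let $z=(\gamma,\mu,\tau,\sigma,\zeta,t)\in\mathbb R^{6m+5}$, where now $\tau,\sigma\in\mathbb R^{2m+1}$ and $\zeta,t\in\mathbb R$. Define

$$
\Delta(z)=\det(H+\zeta I),\qquad
x_{\hat\gamma}(z)=-t\,\Phi\,(H+\zeta I)^{-1}\Big(d+\sum_{j=1}^{2m+1}\tau_j\nu(\sigma_j)\Big).
$$

**Lemma 3.3.** *There are $\hat\gamma\in\Gamma$ and $z$ such that $\Delta(z)\ne0$, the point $x_{\hat\gamma}(z)$ is strictly feasible, and $f(x_{\hat\gamma}(z))<f^*+\epsilon/4$.*

*Proof.* Fix $\hat\gamma$ and $\gamma$ as in Lemma 3.1. The set $\mathcal B=\{b:\Phi b\in\mathcal F\}$ is closed and contained in $B\mathcal F$, so it is compact. By Lemma 3.2, we can choose $a=\sum_{j=1}^{m+1}\tau_j\nu(\sigma_j)$ with parameters outside $\mathcal E$, so small that $|a^Tb|\le\epsilon/32$ on $\mathcal B$.

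Let $b^*$ minimize $f(\Phi b)+a^Tb$ over $\mathcal B$. Then
$$f(\Phi b^*)\le f^*+\epsilon/8+\epsilon/16.$$
The constraints defining $\mathcal B$ are convex and hold strictly at $b=0$. The Karush–Kuhn–Tucker conditions therefore give $\mu\ge0$ with
$$Hb^*+d+a=0.$$
By the choice of $a$, we have $\dim\ker H\le m$.

The vectors $\nu(\sigma)$ span $\mathbb R^s$, so the orthogonal projections of some $m$ of them span $\ker H$. Hence there is $y=\sum_{j=m+2}^{2m+1}\tau_j'\nu(\sigma_j)$ with $y-b^*\perp\ker H$. Set $\tau_j=-\zeta\tau_j'$ for these indices. Since $H$ is symmetric, as $\zeta\to0$ through nonzero values,

$$
-(H+\zeta I)^{-1}(d+a-\zeta y)=b^*+\zeta(H+\zeta I)^{-1}(y-b^*)\longrightarrow b^* .
$$

Choose $t\in(0,1)$ so close to $1$ that $f(t\Phi b^*)<f^*+\epsilon/4$. By convexity, $g_i(t\Phi b^*)\le t-1<0$. Every sufficiently small $\zeta\ne0$ now has the required properties. $\square$

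The vector $\Delta(z)x_{\hat\gamma}(z)$ is polynomial in $z$. After denominators are cancelled, the conditions

$$
\Delta^2>0,\qquad \Delta^2\big(\theta-f(x_{\hat\gamma})\big)>0,\qquad -\Delta^2g_i(x_{\hat\gamma})>0\quad(i=1,\dots,m)
\tag{8}
$$

therefore form a system of $m+2$ strict polynomial inequalities in $6m+5$ variables. We denote it by $S(\hat\gamma,\theta)$. Its degree is $O(sL)$, since $\Phi$ has degree at most $2L$ and $H$ has order $s$.

**Algorithm 1.** A global algorithm for (QCQP)

**Require:** A normalized instance, $\kappa$ and $\epsilon$.

1. Compute $\Delta$ and $\Delta x_{\hat\gamma}$ for every $\hat\gamma\in\Gamma$.
2. Set $\bar x=0$, $ub=0$ and $lb=-\kappa$.
3. **while** $ub-lb>\epsilon/2$ **do**
4. $\quad$ Set $\theta=(lb+ub)/2$.
5. $\quad$ **if** $S(\hat\gamma,\theta)$ is solvable for some $\hat\gamma\in\Gamma$, find a rational solution $z$, and set $\bar x=x_{\hat\gamma}(z)$ and $ub=\theta$;
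6. $\quad$ **else** set $lb=\theta$.
7. **end while**
8. **return** $\bar x$.

Line 5 uses the following standard consequence of [4, 20].

**Lemma 3.4.** *Consider $M$ integer polynomials in $K$ variables, of degree at most $D\ge2$ and with coefficients of at most $\beta$ bits. In $\beta^{O(1)}((M+K)D)^{O(K)}$ bit operations, one can decide whether they are all positive at some point, and if so find a rational such point.*

*Proof.* Any system of sign conditions on such polynomials can be decided in $\beta^{O(1)}(MD)^{O(K)}$ bit operations [20]. If the polynomials are all positive somewhere, then they are all positive at a rational point of bit length $\beta D^{O(K)}$ [4]. So for some $E=\beta D^{O(K)}$, they are all at least $2^{-E}$ at a point of $[-2^E,2^E]^K$.

Bisect this box cyclically along the coordinates, using the decision procedure to keep a half that contains such a point. After $\beta D^{O(K)}$ steps, every polynomial varies by less than $2^{-E}$ on the remaining box. Its center is then a solution. $\square$

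**Theorem 3.5.** *Suppose that (QCQP) has rational data and a bounded feasible region, and that a strictly feasible point and a bound $\kappa$ as in (3) are given. Algorithm 1 returns a rational feasible point $\bar x$ with $f(\bar x)\le f^*+\epsilon$. It tests at most $(L+1)^{m+2}$ systems (8), and it uses*

$$
\ell^{O(1)}\big((r+m)L\big)^{O(m)}
$$

*bit operations, where $L=\lceil\log_2(64\kappa^2/\epsilon)\rceil$.*

*Proof.* Throughout the algorithm, $\bar x$ is feasible and $f(\bar x)\le ub$. Initially $lb\le f^*$ by (3). By Lemma 3.3, Line 6 is reached only if $\theta<f^*+\epsilon/4$. So $lb\le f^*+\epsilon/4$ always holds, and at termination
$$f(\bar x)\le lb+\epsilon/2<f^*+\epsilon.$$
The loop runs at most $L$ times, and each pass tests at most $(L+1)^{m+1}$ systems.

For each $\hat\gamma$, the matrices $G$ and $B^\dagger$ have bit length $\ell^{O(1)}$ and are found in polynomial time. Expand (4), and compute the determinant and adjugate of $H+\zeta I$ by a division-free method [6]. All polynomials that arise have degree $O(sL)$ in $6m+5$ variables, and hence $(sL)^{O(m)}$ monomials. After denominators are cleared, their coefficients have $\ell^{O(1)}$ bits, because the sum of the absolute values of the coefficients is submultiplicative.

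Thus each system is built in $\ell^{O(1)}(sL)^{O(m)}$ bit operations. By Lemma 3.4, it is solved in $\ell^{O(1)}((m+1)sL)^{O(m)}$ bit operations, which also covers the evaluation of $x_{\hat\gamma}(z)$. Since $s\le r+m+1$, the result follows. $\square$

**Remark 2.** Suppose that $\kappa/\epsilon\le\ell^{O(1)}$. Then $L=O(\log\ell)$, and the inequality $L^k\le k^ke^L$ turns the running time into $\ell^{O(1)}(r+m)^{O(m)}$. This is polynomial whenever $m\log(r+m)=O(\log\ell)$, so both $r$ and $m$ may grow. Neither $\epsilon^{-r/2}$ nor $n^{O(m)}$ is polynomially bounded throughout this range.

## 4. Optimality of the exponent.

We show that the factor $L^{O(m)}$ is necessary even when $r\le m/2$. The construction uses two convex constraints and one negative eigenvalue to select one of $N$ alternatives.

Define the $N\times N$ matrices

$$
K_{ij}=\frac1{i+j},\qquad K'_{ij}=\frac{ij}{i+j}.
$$

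They are the Gram matrices of the functions $e^{-jt}$ and $je^{-jt}$ on $[0,\infty)$, so they are positive definite. The matrix $(2N)!\,K$ is integral and $\operatorname{trace}K\le N$. Hence the least eigenvalue of $K$ is at least
$$\lambda=\big(N\,(2N)!\big)^{-N}.$$

The next lemma is a finite, quantitative form of the classical inequality $u(0)^4\le4\|u\|_2^2\|u'\|_2^2$ on the half-line, whose extremals are exponentials.

**Lemma 4.1.** *Suppose that $\mathbf 1^Ty=1$, $y^TKy\le\alpha$ and $y^TK'y\le\beta$. Then $4\alpha\beta\ge1$, and for some $j$,*

$$
\|y-e_j\|_1\le\frac{2N}{\lambda}\sqrt{4\alpha\beta-1}.
$$

*For every $j$, the choice $y=e_j$, $\alpha=1/(2j)$, $\beta=j/2$ satisfies the hypotheses and has $4\alpha\beta=1$.*

*Proof.* We have $\alpha\ge\lambda\|y\|_2^2\ge\lambda/N$. Put $t=1/(2\alpha)$ and $u_i=(t-i)y_i$. Then

$$
\lambda\|u\|_2^2\le u^TKu=t^2y^TKy-t(\mathbf 1^Ty)^2+y^TK'y\le\frac{4\alpha\beta-1}{4\alpha}.
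$$

Let $j\in\{1,\dots,N\}$ be nearest to $t$. Since $|t-i|\ge\frac12$ for $i\ne j$, we get
$$4\alpha\beta-1\ge\frac{\lambda^2}{N}\sum_{i\ne j}y_i^2.$$
Finally,
$$\|y-e_j\|_1\le2\sum_{i\ne j}|y_i|\le2\sqrt N\Big(\sum_{i\ne j}y_i^2\Big)^{1/2}.$$
This proves the first assertion. The second follows by substitution. $\square$

**Theorem 4.2.** *Assume ETH. There are constants $c>0$ and $m_0$ such that, for every fixed $m\ge m_0$, no algorithm performs the task of Theorem 3.5 in time $O(\ell^{cm})$ on all instances with $m$ constraints and $r\le m/2$. In particular, no algorithm performs it in time $F(r,m)\,\ell^{O(1)}L^{o(m)}$, for any function $F$.*

*Proof.* Combine the sparsification lemma [13] with the standard reduction from 3-SAT. Under ETH, this gives $c_0>0$ such that Subset Sum on $J$ integers of $O(J)$ bits cannot be solved in time $O(2^{c_0J})$.

Fix $m$, and put $k=\lfloor(m-1)/2\rfloor$. We use the familiar grouping step (compare [19]). Pad the integers with zeros and split them into $k$ groups of size $\lceil J/k\rceil$. List the $N=2^{\lceil J/k\rceil}$ subset sums of group $i$ in a vector $z^i$. We must decide whether $\sum_iz^i_{j_i}$ equals the target $T$ for some $j_1,\dots,j_k$. Let $R\ge1$ be an integer bound on all $|z^i_j|$, with $O(J)$ bits. Consider

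$$
\begin{aligned}
\min\quad&\sum_{i=1}^k(4\alpha_i\beta_i-1)+\Big(\sum_{i=1}^k(z^i)^Ty^i-T\Big)^2,\\
\text{s.t.}\quad&(y^i)^TKy^i\le\alpha_i,\quad (y^i)^TK'y^i\le\beta_i,\quad i=1,\dots,k,\\
&\sum_{i=1}^k(\alpha_i+\beta_i)\le2kN,
\end{aligned}
$$

where one coordinate of each $y^i\in\mathbb R^N$ is eliminated through $\mathbf 1^Ty^i=1$.

Up to a constant in the objective, this is an instance of (QCQP) with $r=k$ and $2k+1$ constraints. If $m$ is even, repeat one constraint. The point $y^i=e_1$, $\alpha_i=\beta_i=3/4$ is strictly feasible. On the feasible region,
$$0\le\alpha_i,\beta_i\le2kN,\qquad \|y^i\|_2^2\le2kN/\lambda.$$
So the region is bounded, and a valid $\kappa$ has polynomial bit length. Take $\epsilon=(\lambda/(4kNR))^2$.

By Lemma 4.1, each summand of the objective is nonnegative, and the optimal value is $0$ if the Subset Sum instance is solvable. Conversely, suppose that a feasible point has value at most $\epsilon$. The lemma gives indices $j_i$ with

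$$
\Big|\sum_iz^i_{j_i}-T\Big|\le\sqrt\epsilon+kR\,\frac{2N}{\lambda}\sqrt\epsilon<1 .
$$

The left side is an integer, so it vanishes. An $\epsilon$-optimal feasible point therefore decides the instance.

For fixed $k$ and large $J$, both $\ell$ and the construction time are at most $N^{c_1}$, with an absolute constant $c_1$. Since $m\le4k$, an algorithm running in time $O(\ell^{cm})$ would solve Subset Sum in time $O(2^{c_1J/k}+2^{4c_1cJ})$. This contradicts ETH if $c=c_0/(4c_1)$ and $m$ is large. The last assertion follows from $L=O(\ell)$. $\square$

## 5. Conclusion.

For convexly constrained quadratic programs with $r$ negative eigenvalues, the classical SDP bound can always be obtained from blocks of order $r+2$. No smaller order works in general for formulations independent of the linear data.

For bounded rational problems with a given strictly feasible point and magnitude bound, global optimization costs a fixed polynomial in the input length times $((r+m)L)^{O(m)}$, where $L$ is logarithmic in $\kappa/\epsilon$. Under ETH, the exponent has the right order. The lower bound uses $r$ proportional to $m$, and we do not know whether the exponent of $L$ must grow with $m$ when $r$ is fixed.
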